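# When Counterfactually Invariant Prediction Does No Better Than a Coin Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactually Invariant Prediction (CIP; Quinzan et al., 2022) trades accuracy for invariance by penalizing a kernel measure of conditional dependence. We show that the trade-off it selects can be worse than optimal by an unbounded factor. We study the population loss with squared error, minimized over all square-integrable predictors, for inputs that are atomless given the adjustment set. Let $g$ be the reduction in error relative to the best predictor that uses only the adjustment set, and let $v$ be the mean conditional variance of the prediction. Without mediators or confounding, $v$ is the variance of counterfactuals (VCF). Shrinkage attains $v\asymp g^2$, whereas flipping a coin between the invariant and the unconstrained predictor gives $v=g$.

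For a Gaussian output kernel with length scale $\ell$, every optimum of CIP satisfies $g-\ell^2\le v\le\frac32g$. The constant $\frac32$ and the order $\ell^2$ are sharp. In the scalar linear Gaussian model with any fixed Gaussian kernels, $v/g\to1$ as the penalty weight grows. Finally, we construct models with Zipf-distributed categories in which $|v-g|$ is arbitrarily small for all penalty weights and all Gaussian length scales at once.

## 1 Introduction

Counterfactual invariance (CI) asks that a prediction would have stayed the same had some attribute been different. It underlies counterfactual fairness (Kusner et al., 2017) and robustness to spurious features (Veitch et al., 2021). Quinzan et al. (2022) give a conditional independence that suffices for CI under graphical and injectivity assumptions. Their method, CIP, promotes it by adding the Hilbert-Schmidt Conditional Independence Criterion (HSCIC) to the prediction loss.

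Exact invariance often costs too much accuracy, so CIP is meant to be run with a finite penalty weight. It is judged by the resulting curve of error against VCF. The guarantee of Quinzan et al. concerns the end of this curve, where the HSCIC vanishes. For the rest of the curve, they rely on a weak convergence argument and on experiments.

We ask whether the guarantee can be extended along the curve: does minimizing the CIP loss give nearly the least VCF possible at the accuracy reached? It does not, even with infinite data and a known causal graph. The HSCIC can be lowered by hiding dependence under noise, and a deterministic predictor can produce such noise from a continuous input. The loss can therefore prefer a predictor that varies strongly with the attribute to an equally accurate one that hardly varies at all.

## 2 Problem setting and related work

### 2.1 Preliminaries and terminology

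**Predictors.** In a structural causal model, let $A$ be the attribute, $W$ the variables conditioned on in counterfactuals, and $S$ the adjustment set. Write $X=A\cup W$. A predictor of a real outcome $Y$ is a square-integrable function $f(X,S)$. Put
$$m=\mathbb E[Y\mid X,S],\qquad m_0=\mathbb E[Y\mid S],\qquad \Delta=\mathbb E(m-m_0)^2 .$$
The *gain* and the *conditional variance* of $f$ are
$$g(f)=\mathbb E(Y-m_0)^2-\mathbb E(Y-f)^2,\qquad v(f)=\mathbb E\operatorname{Var}(f\mid S).$$

**Variance of counterfactuals.** Quinzan et al. measure the failure of CI by
$$\mathrm{VCF}(f)=\mathbb E_{w\sim\mathbb P_W}\operatorname{Var}_{a'\sim\mathbb P_A}\mathbb E[\hat Y_{a'}\mid W=w],$$
where $\hat Y_{a'}$ is the prediction under the intervention $A\gets a'$. We call a model *direct* if $W=A\cup S$ and $S$ consists of non-descendants of $A$ and is independent of $A$. In a direct model $\hat Y_{a'}=f(a',S)$, so $\mathrm{VCF}(f)=v(f)$. If independence is weakened to $d\mathbb P_{A\mid S}/d\mathbb P_A\le\kappa$, then $\mathrm{VCF}(f)\ge v(f)/\kappa$.

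**The CIP loss.** Fix a kernel $k_X$ on inputs and a kernel $k_Y$ on predictions. Unless stated otherwise, $k_Y(y,y')=e^{-(y-y')^2/2\ell^2}$. Let $\Psi=k_X(X,\cdot)-\mathbb E[k_X(X,\cdot)\mid S]$. The HSCIC (Park and Muandet, 2020), averaged over $S$, is
$$H(f)=\mathbb E\,\big\|\mathbb E[k_Y(f,\cdot)\otimes\Psi\mid S]\big\|.$$
CIP minimizes
$$\mathbb E(Y-f)^2+\gamma H(f),\qquad\gamma\ge0. \tag{1}$$
All population results use the following assumption.

**Assumption 2.1.** $X$ and $S$ are Euclidean, and $S$ may be empty. The law of $X$ given $S$ is almost surely atomless, $\mathbb EY^2<\infty$, and $k_X$ is bounded and continuous.

We do not assume that (1) has a minimizer, so we work with limits.

**Definition 2.2 (Efficient triple).** Let $\mathcal T\subset\mathbb R^3$ be the closure of the set of triples $(H(f),g(f),v(f))$, and let
$$G(h)=\max\{g:(h',g,v)\in\mathcal T,\ h'\le h\}.$$
A triple $(h,g,v)\in\mathcal T$ is *efficient* if $g=G(h)$.

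Along any minimizing sequence for (1), every limit triple is efficient, since otherwise the gain could be raised without raising the penalty. The same holds for the penalty $\gamma H^2$. Results about efficient triples thus apply however $\gamma$ is chosen. Conversely, $G$ is concave (Lemma A.1), so every efficient triple with $h>0$ is optimal in (1) for some $\gamma$.

**Two benchmarks.** Cauchy-Schwarz gives $g\le2\sqrt{v\Delta}-v$. Hence a predictor with gain $g\in[0,\Delta]$ has
$$v\ge v^*(g):=\big(\sqrt\Delta-\sqrt{\Delta-g}\big)^2,\qquad \frac{g^2}{4\Delta}\le v^*(g)\le\frac{g^2}{\Delta}. \tag{2}$$
The *shrinkage* predictors $m_0+t(m-m_0)$, $t\in[0,1]$, attain $v^*$. The *coin flip* outputs $m$ with probability $q$ and $m_0$ otherwise. It has $v=g=q\Delta$.

### 2.2 Related work and contributions

Fawkes and Evans (2023) show that conditional independences alone do not bound the failure of almost sure CI. Their obstacle is that counterfactuals are not identified. In direct models counterfactuals are identified, and the failure comes from the objective itself.

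Zhou et al. (2024) derive the optimal counterfactually fair predictor in invertible models. Generali Lince et al. (2026) treat exact and relaxed counterfactual fairness with resampled noise. The benchmark (2) is an elementary analogue of the frontier of Chzhen and Schreuder (2022) for demographic parity. These works describe the best trade-off, and we describe the one selected by a kernel penalty.

Closed-form solutions for kernel dependence penalties are known when the kernel on the output is linear (Pérez-Suay et al., 2017; Li et al., 2019; Sadeghi et al., 2022). CIP needs a characteristic output kernel, which these analyses do not cover. Petrulionyte et al. (2026) argue that dependence penalties lose accuracy when the goal is the weaker requirement of mean parity. In direct models, by contrast, the HSCIC with characteristic kernels and the VCF vanish on the same predictors. Liu and Ruan (2024) give counterexamples to feature selection by maximizing kernel dependence.

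We use two classical ideas. The first is that randomization can be eliminated on atomless spaces (Dvoretzky et al., 1951), and in particular that functional dependence can approximate independence (Kimeldorf and Sampson, 1978). The second is self-decomposability of distributions (Sato, 1999).

**Contributions.** We give two-sided bounds on the optima of CIP for every distribution satisfying Assumption 2.1 (Theorem 3.1). We find the limiting trade-off in the scalar linear Gaussian model (Theorem 3.4). We also construct models in which no tuning of the Gaussian length scales helps (Theorem 3.5). We know of no earlier lower bound on the VCF of optimizers of (1).

## 3 The trade-off selected by CIP

### 3.1 Bounds for general distributions

**Theorem 3.1.** *Under Assumption 2.1, every efficient triple satisfies*
$$g-\ell^2\le v\le\tfrac32\,g .$$
*If $k_Y$ is instead a Matérn kernel with spectral density proportional to $(1+\ell^2\omega^2)^{-\alpha}$, $\alpha>\frac12$, the same holds with $2\alpha\ell^2$ in place of $\ell^2$. The Laplacian kernel is the case $\alpha=1$.*

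In every direct model, then, CIP with a Gaussian output kernel improves on the VCF of the coin flip by at most $\ell^2$. For example, take $\Delta=1$ and $\ell=0.1$, the length scale used by Quinzan et al. Shrinkage reaches gain $0.19$ with VCF $0.01$. An optimum of CIP with that gain has VCF at least $0.18$.

**Assumptions.** The theorem holds for every $\gamma$ and every bounded continuous input kernel. It makes no causal assumption. The causal model is needed only to read $v$ as the VCF.

The next result shows that the bounds are sharp.

**Proposition 3.2.** *Let both kernels be Gaussian.*

1. *There is a direct model with $\Delta=1$ that has efficient triples with $(g,v)\to(\frac45,\frac65)$ as $\ell\to0$.*
2. *For every $\ell$, there is a direct model with an efficient triple satisfying $v\le g-\ell^2/576$.*

In the first model, the unpenalized predictor has $g=v=1$. The penalty makes both its error and its VCF worse.

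The lower bound also has a finite-sample version, which requires only local optimality. Let $S$ be empty and $k_X(x,x)\le1$. Given $n$ observations, let $M$ be the centered Gram matrix of the inputs. For fitted values $y\in\mathbb R^n$, the plug-in estimate of $H^2$ is $\hat H^2(y)=n^{-2}\sum_{i,j}M_{ij}k_Y(y_i,y_j)$.

**Proposition 3.3.** *Let $y$ be a local minimum over $\mathbb R^n$ of $\frac1n\sum_i(y_i-Y_i)^2+\gamma\hat H(y)$, with $\hat H^2(y)\ge1/n$. Then its empirical variance and gain satisfy $\hat v\ge\hat g-\ell^2$.*

### 3.2 Strong regularization in the linear Gaussian model

The lower bound of Theorem 3.1 is empty when $g\le\ell^2$. One might hope that CIP becomes nearly optimal in this range. This fails in the simplest direct model:
$$A\sim\mathcal N(0,1),\qquad Y=A+U_Y,\qquad X=A,\qquad S=\emptyset,$$
where $U_Y$ is independent centered Gaussian noise.

**Theorem 3.4.** *In this model, fix Gaussian kernels $k_X,k_Y$ with any length scales $b,\ell>0$. Let $h\to0$ and put $R=\sqrt{2\log(1/h)}$. Let $f=f_h$ satisfy $H(f)\le(1+o(1))h$ and $g(f)\ge(1-o(1))G(h)$. Then:*

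1. *$\mathrm{VCF}(f)/g(f)\to1$.*
2. *For small $h$, $\ \frac13R^2h\le G(h)\le C_{b,\ell}\,R^2h\sqrt{\log R}$.*
3. *For each fixed $\varepsilon\in(0,1)$, all but a fraction $o(1)$ of the variance of $f$ comes from the event $(1-\varepsilon)R\le|f-\mathbb Ef|\le(1+\varepsilon)R$.*

An optimal triple for (1) has $h\le1/\gamma$, by comparison with $f=0$, and $h>0$ by part 2. The theorem therefore describes the limit $\gamma\to\infty$.

By (2), the VCF exceeds the optimum by a factor asymptotic to $4/g$. Part 3 shows what the predictor looks like. A stronger penalty confines the dependence on $A$ to fewer individuals, whose predictions grow without bound.

### 3.3 An example for all length scales at once

It remains possible that one could choose $b$ and $\ell$ jointly with $\gamma$. The next example rules this out as a general remedy.

**The Zipf model.** Let $J\in\{1,\dots,K\}$ have $\mathbb P(J=j)\propto1/j$. Let $B$ be a uniform sign and $\Theta$ a uniform point on the unit circle, with $J,B,\Theta$ independent. The input $X\in\mathbb R^{2K+2}$ consists of the one-hot encoding of the category $(J,B)$, together with $\Theta$. Let $Y=B+U_Y$ with independent centered Gaussian noise, $W=X$ and $S=\emptyset$. Thus $\Delta=1$. We consider two causal models with this distribution.

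- In the *direct version*, $A=X$.
- In the *mediated version*, $A=(J,B)$. The mediator $\Theta$ is generated by any mechanism that is injective in its noise and makes $\Theta$ uniform given $A$. An example is a uniform angle rotated by a function of $A$.

Both versions satisfy the graphical and injectivity assumptions of Quinzan et al. In both, shrinkage attains gain $g$ with VCF at most $g^2$.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $K\ge16$ and $\varepsilon_K=C\sqrt{\log\log K/\log K}$. Take Gaussian kernels with any length scales $b,\ell>0$. If the triples of predictors $f_n$ converge to an efficient triple $(h,g,v)$ of the Zipf model, then:*

1. *In the direct version, $|\lim_n\mathrm{VCF}(f_n)-g|\le\varepsilon_K$.*
2. *In the mediated version, $\liminf_n\mathrm{VCF}(f_n)\ge g^{3/2}-\varepsilon_K$.*

*Every $g\in[0,1]$ is the gain of some efficient triple.*

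In the direct version, the whole CIP curve converges to the coin-flip line as $K\to\infty$, uniformly in the length scales. In the mediated version, a predictor can draw its randomness from exogenous noise, which does not count towards the VCF. Even so, taking $g$ small and then $K$ large makes the ratio to the optimal VCF arbitrarily large.

## 4 Discussion and future work

The guarantee of Quinzan et al. at zero HSCIC cannot be extended to approximate optimality of the CIP trade-off, within any constant factor. In direct models there is a simple alternative. The minimizer of $\mathbb E(Y-f)^2+\gamma v(f)$ is shrinkage with $t=1/(1+\gamma)$, which is optimal by (2).

Our results concern scalar regression over unrestricted predictors or fitted values. They do not contradict the experiments of Quinzan et al., where limited network capacity, finite training and estimation bias may all favor smoother solutions. With general noisy mediators, Theorem 3.1 bounds $v$, which may exceed the VCF. The convergence in Theorem 3.5 is also slow, so that theorem is not a numerical prediction for small $K$. It remains open which restrictions on the predictor class restore a near-optimal trade-off.

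## References

- Chzhen, E. and Schreuder, N. (2022). A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics*, 50.
- Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22.
- Fawkes, J. and Evans, R. J. (2023). Results on counterfactual invariance. arXiv:2307.08519.
- Generali Lince, M., Gaucher, S., Vie, J.-J., and Loiseau, P. (2026). Counterfactually fair regression via optimal transport. arXiv:2605.28251.
- Kimeldorf, G. and Sampson, A. R. (1978). Monotone dependence. *Annals of Statistics*, 6.
- Kusner, M., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.
- Li, Z., Pérez-Suay, A., Camps-Valls, G., and Sejdinovic, D. (2019). Kernel dependence regularizers and Gaussian processes with applications to algorithmic fairness. arXiv:1911.04322.
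- Liu, K. and Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.
- Park, J. and Muandet, K. (2020). A measure-theoretic approach to kernel conditional mean embeddings. *NeurIPS*.
- Pérez-Suay, A., Laparra, V., Mateo-García, G., Muñoz-Marí, J., Gómez-Chova, L., and Camps-Valls, G. (2017). Fair kernel learning. arXiv:1710.05578.
- Petrulionyte, I., Mairal, J., and Arbel, M. (2026). Directly optimizing mean demographic parity for nonlinear regression. arXiv:2607.05098.
- Quinzan, F., Casolo, C., Muandet, K., Luo, Y., and Kilbertus, N. (2022). Learning counterfactually invariant predictors. arXiv:2207.09768.
- Sadeghi, B., Dehdashtian, S., and Boddeti, V. N. (2022). On characterizing the trade-off in invariant representation learning. *TMLR*. arXiv:2109.03386.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
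- Veitch, V., D'Amour, A., Yadlowsky, S., and Eisenstein, J. (2021). Counterfactual invariance to spurious correlations in text classification. *NeurIPS*.
- Zhou, Z., Liu, T., Bai, R., Gao, J., Kocaoglu, M., and Inouye, D. I. (2024). Counterfactual fairness by combining factual and counterfactual predictions. *NeurIPS*. arXiv:2409.01977.

# Appendix

## A Auxiliary results

### A.1 Overview of the proof techniques

We compare an efficient triple with a randomized competitor whose HSCIC is no larger. For Theorem 3.1, the competitor is a rescaled predictor with noise added or outputs deleted. For Theorems 3.4 and 3.5, we also bound the covariance of prediction and outcome using test functions. The competitor and the test functions match only if $v$ is close to $g$.

### A.2 Centering and randomization

A *randomized predictor* is a square-integrable $F(X,S,\xi)$, where $\xi$ is uniform on $[0,1]$ and independent of the data. Its triple is defined as before. Write $k_Y(y,y')=\int e^{i\omega(y-y')}\rho(\omega)\,d\omega$. Expanding the squared norm gives
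$$H(f)=\mathbb E\Big(\int\|\Phi_S(\omega)\|^2\rho(\omega)\,d\omega\Big)^{1/2},\qquad \Phi_S(\omega)=\mathbb E[e^{i\omega f}\Psi\mid S]. \tag{3}$$
In particular, adding a function of $S$ to $f$ does not change $H$. With $f^\circ=f-\mathbb E[f\mid S]$ and $c(f)=\mathbb E[f^\circ(m-m_0)]$, we have
$$g(f)=2c(f)-v(f)-\mathbb E(\mathbb E[f\mid S]-m_0)^2 .$$
Since $c\le\sqrt{v\Delta}$, triples with $g\ge0$ have $v\le4\Delta$. So the maximum defining $G$ exists.

*Centering* $f$ means replacing it by $m_0+f^\circ$. This preserves $H$ and $v$ and does not decrease $g$. If the triples of $f_n$ converge to an efficient triple, the centered predictors therefore have the same limit, and
$$c:=\lim_n c(f_n)=(g+v)/2. \tag{4}$$

**Lemma A.1.** *The triple of every randomized predictor lies in $\mathcal T$. The function $G$ is concave and continuous on $[0,\infty)$.*

*Proof.* The map $y\mapsto k_Y(y,\cdot)$ is bounded and uniformly continuous, and $\Psi$ is bounded. Hence the triple depends continuously on the prediction in $L^2$. We may thus assume $F=\sum_iF_i(X,S)\mathbf 1_{I_i}(\xi)$ for a finite partition of $[0,1]$ into intervals.

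By atomlessness there is a function $U(X,S)$ that is uniform given $S$: encode $X$ as a real number by a Borel injection and apply its conditional distribution function. Let $f_n=F(X,S,\{nU\})$, where braces denote the fractional part. For any integrable $Q(X,S)$ with values in a separable Hilbert space,
$$\mathbb E[Q\,\mathbf 1_{I_i}(\{nU\})\mid S]\to|I_i|\,\mathbb E[Q\mid S]\quad\text{almost surely}.$$
Indeed, for fixed $S$ this holds when $\mathbb E[Q\mid U,S]$ is a step function of $U$, and step functions are dense in $L^1$. Apply this with $Q=k_Y(F_i,\cdot)\otimes\Psi$, $F_i$, $F_i^2$ and $F_im$. By dominated convergence, the triples of $f_n$ converge to that of $F$.

Mixing two predictors with an independent coin mixes their gains and their functions $\Phi_S$ linearly. By (3), $H$ is convex under such mixing, so $G$ is concave. This gives continuity on $(0,\infty)$. Continuity at $0$ follows because $G$ is monotone and $\mathcal T\cap\{g\ge0\}$ is compact. ∎

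### A.3 Facts about Gaussian kernels

We write $\|u\|$ for the RKHS norm of a function, $\|\mu\|$ for the norm of the embedding of a signed measure, and $\|u\|_2$ for the Lebesgue $L^2$ norm. For length scale $\ell$, we have $\|\mu\|^2=\int|\hat\mu|^2\rho$, where $\rho$ is the $\mathcal N(0,\ell^{-2})$ density.

**(F1)** If $\mu$ has density $u$, then $\|\mu\|^2\le\sqrt{2\pi}\,\ell\,\|u\|_2^2$ by Young's inequality. Equivalently, $\|u*\mathcal N(0,\ell^2)\|^2\le\|u\|_2^2/(\sqrt{2\pi}\,\ell)$.

**(F2)** Let $\phi_L(y)=ye^{-y^2/2L^2}$. Then $|\phi_L(y)|\le|y|$, $\ |y-\phi_L(y)|\le y^2/L$ and $\|\phi_\ell\|=\ell$. For $L\ge2\ell$ and $i=1,2$, the $i$-th power satisfies
$$\|\phi_L^i\|\le CL^i\sqrt{L/\ell}.$$
To see the last bound, note that $\|\phi_L^i\|^2$ is a constant times $L^{2i+1}\ell^{-1}\int|\widehat{\phi_1^i}(\omega)|^2e^{\ell^2\omega^2/2L^2}d\omega$. The integrand is at most a polynomial times $e^{-3\omega^2/8}$.

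**(F3)** If $S$ is empty, then $|\operatorname{Cov}(\psi(X),\phi(f))|\le\|\psi\|\,\|\phi\|\,H(f)$ for all RKHS functions $\psi,\phi$.

## B Proofs of Theorem 3.1 and Proposition 3.3

*Proof of Theorem 3.1.* Take centered predictors $m_0+f_n^\circ$ whose triples converge to $(h,g,v)$. Let $\Phi_S$ be the function in (3) for $f_n^\circ$.

(Lower bound.) Fix $t>1$, and let $\xi_t\sim\mathcal N(0,(t^2-1)\ell^2/2)$ be independent noise. Its characteristic function $\varphi$ satisfies $|\varphi(\omega)|^2\rho(\omega)=\rho(t\omega)$. For the predictor $m_0+tf_n^\circ+\xi_t$, the integral in (3) is
$$\int\|\Phi_S(t\omega)\|^2\rho(t\omega)\,d\omega=\frac1t\int\|\Phi_S(\omega)\|^2\rho(\omega)\,d\omega .$$
So $H$ does not increase. By Lemma A.1 and efficiency, the limiting gain is at most $g$:
$$2tc-t^2v-(t^2-1)\ell^2/2\le2c-v .$$
Equality holds at $t=1$. Differentiating there gives $2c-2v\le\ell^2$, which by (4) is $g-v\le\ell^2$.

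For the Matérn kernel, let $\xi_t$ be compound Poisson with Lévy density
$$\frac{\alpha}{2|x|}\big(e^{-|x|/(t\ell)}-e^{-|x|/\ell}\big).$$
The identity $\int(1-\cos\omega x)e^{-|x|/\ell}|x|^{-1}dx=\log(1+\ell^2\omega^2)$ again gives $|\varphi(\omega)|^2\rho(\omega)=\rho(t\omega)$. This noise has mean zero and variance $\alpha(t^2-1)\ell^2$, so $g-v\le2\alpha\ell^2$.

(Upper bound.) Fix $t\in(0,1)$, and let $I$ be an independent Bernoulli variable with mean $\sqrt t$. Consider $m_0+Itf_n^\circ$. Since $\mathbb E[\Psi\mid S]=0$, the integral in (3) becomes
$$t\int\|\Phi_S(t\omega)\|^2\rho(\omega)\,d\omega=\int\|\Phi_S(\omega)\|^2\rho(\omega/t)\,d\omega .$$
As $\rho$ decreases in $|\omega|$, again $H$ does not increase. Hence $2t^{3/2}c-t^{5/2}v\le2c-v$. Differentiating from the left at $t=1$ gives $3c\ge\frac52v$. By (4), $v\le\frac32g$. ∎

*Proof of Proposition 3.3.* Let $\mathcal D=\sum_i(y_i-\bar y)\partial_i+\frac{\ell^2}2\sum_i\partial_i^2$. The function $k(z)=e^{-z^2/2\ell^2}$ satisfies $zk'+\ell^2k''=-k$. Thus $\mathcal Dk_Y(y_i,y_j)=-k_Y(y_i,y_j)$ for $i\ne j$, and
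$$\mathcal D\hat H^2=-\hat H^2+n^{-2}\operatorname{tr}M\le0,$$
because $\operatorname{tr}M\le n$. Concavity of the square root gives $\mathcal D\hat H\le0$.

At a local minimum, $\mathcal D$ applied to the loss is nonnegative. So $\mathcal D$ applied to the squared error is nonnegative too. This says $2\hat v-2\hat c+\ell^2\ge0$, where $\hat c$ is the empirical covariance of $y$ and $Y$. Finally, $\hat g\le2\hat c-\hat v$. ∎

## C Proof of Theorem 3.4

Let $p$ denote the standard normal law and its density, and put $T=\log R$. Write $|\nu|$ for the mass of a positive measure. Constants may depend on $b$ and $\ell$, and $h=e^{-R^2/2}$ is sufficiently small throughout.

### C.1 A family of competitors

**Lemma C.1.** *Fix $\kappa>0$. Let $0\le a\le hT$, and let $\nu$ be a measure with $0\le\nu\le p/2$ and $|\nu|\le hR^{2-\kappa}$. Put $\sigma=(|\nu|+a)p-\nu$. Then some randomized predictor has*
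$$H\le(1+o(1))\|\sigma\|+o(h),\qquad g\ge R^2a-o(R^2h).$$

*Proof.* Let $\eta$ be uniform on $[-T^3,T^3]$ and $\tau$ uniform on $[R-2\sqrt R,R-\sqrt R]$. By (F1), both have norm $O(T^{-3/2})$ for either kernel. The density of $a\tau$ is at most $h$, while $p/h\to\infty$ uniformly on its support. So $a\tau\le p/2$, and
$$\pi=\nu\otimes\eta+a\,\tau\otimes\tau+(p-\nu-a\tau)\otimes\delta_0$$
is the joint law of $A$ and a randomized prediction. If $\bar\pi$ is its second marginal, then
$$\pi-p\otimes\bar\pi=\sigma\otimes(\delta_0-\eta)+a\,p\otimes(\eta-\tau)+a\,\tau\otimes(\tau-\delta_0).$$
The norm of this measure is $H$. The first term has norm $(1+o(1))\|\sigma\|$, and the others have norm $O(aT^{-3/2})=o(h)$. The gain is
$$\int(2xy-y^2)\,d\pi\ge a\big(2(R-2\sqrt R)^2-R^2\big)-T^6|\nu|\ge R^2a-o(R^2h).\qquad∎$$

Taking $\nu=0$ and $a=h/2$, and using $\|p\|\le1$, gives
$$G(h)\ge R^2h/3. \tag{5}$$

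### C.2 Bounding the covariance

Center $f$, which preserves the hypotheses. Write $c=\mathbb E[Af]$ and $v=\mathbb Ef^2$. By (5) the gain is positive, so $v\le2c$. Define
$$\beta(y)=1-e^{-y^2/2\ell^2},\qquad\bar\beta=\mathbb E\beta(f),\qquad a=\mathbb E[\beta(f);|A|>T],$$
and let $Z=R\sqrt{\beta(f)}\,\mathbf 1\{|A|>T\}$. Then $a\le\bar\beta\le v/2\ell^2$ and $\mathbb EZ^2=R^2a$.

**Lemma C.2.** $c\le\mathbb E[Z|f|]+o(v+R^2h)$.

*Proof.* Let $\phi=\phi_L$ with $L=T^2$, and $r(y)=y-\phi(y)$. Then $|r(y)|\le y^2/L$ and $|r(y)|\le|y|\sqrt{\beta(y)}\le|y|$. Also $\mathbb E[A^2;|A|>R]=O(Rh)$. Splitting at $|A|=T$ and $|A|=R$ gives
$$\mathbb E[A\,r(f)]\le v/T+\mathbb E[Z|f|]+O(\sqrt{vRh}).$$

Next, let $N$ be an independent standard normal and put
$$\psi(x)=\mathbb E\big[(x+bN)\,\mathbf 1\{|x+bN|\le R\sqrt{1+b^2}\}\big].$$
This function is odd, and $\|\psi\|=O(R^{3/2})$ by (F1). Jensen's inequality gives $\mathbb E(A-\psi(A))^2=O(Rh)$. By (F2) and (F3),
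$$\mathbb E[A\,\phi(f)]\le O(R^{3/2}T^3h)+O(\sqrt{vRh}).$$
Add the two bounds and use $\sqrt{vRh}\le R^{-1/2}(v+R^2h)$. ∎

Since $v\le2c$ and $2Z|f|\le2Z^2+f^2/2$, the lemma implies
$$v\le4R^2a+o(v+R^2h). \tag{6}$$

Let $\nu_{\rm in}$ and $\nu_{\rm out}$ be the restrictions of $\beta(f(x))\,p(dx)$ to $|x|\le T$ and $|x|>T$. Put $\sigma=\bar\beta p-\nu_{\rm in}$. This signed measure has total mass $a$, and $\sigma\le\bar\beta p$.

**Lemma C.3.** *We have $a=O(h\sqrt T)$, $\ \bar\beta\le hR^2T$ and $\|\sigma\|\le(1+o(1))h$.*

*Proof.* Since $1-\beta=k_Y(\cdot,0)$ has norm one, (F3) gives $\|\sigma-\nu_{\rm out}\|\le H(f)$. Let $\zeta=e^{-T^2/(2+2b^2)}$, which decays faster than any power of $R$. For $|x|>T$ we have $\int k_X(x,\cdot)\,dp\le\zeta$. The kernel is pointwise positive, so
$$\|\sigma\|^2\le H(f)^2+2\langle\sigma,\nu_{\rm out}\rangle\le H(f)^2+2\zeta\bar\beta^2. \tag{7}$$

Let $\chi=\mathbf 1_{[-T,T]}*\mathcal N(0,b^2)$. Then $0\le\chi\le1$, $\ \|\chi\|=O(\sqrt T)$ and $\int(1-\chi)\,dp\le\zeta$. Therefore
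$$a=\int\chi\,d\sigma+\int(1-\chi)\,d\sigma\le O(\sqrt T)\|\sigma\|+\zeta\bar\beta\le O(h\sqrt T)+o(v/R^2).$$
With (6), this gives $v=O(R^2h\sqrt T)$. The bounds on $a$ and $\bar\beta$ follow, and then (7) bounds $\|\sigma\|$. ∎

### C.3 A matching competitor

Lemma C.1 does not apply to $\sigma$ directly, because $\nu_{\rm in}$ may be too large. We first contract and smooth $\sigma$.

**Lemma C.4.** $R^2a\le(1+o(1))G(h)$.

*Proof.* Fix $\varepsilon\in(0,\frac12)$ and put $\theta=1-\varepsilon$. In this proof, constants may also depend on $\varepsilon$. Let $\sigma'$ be the image of $\sigma$ under the Markov kernel $x\mapsto\mathcal N(\theta x,\varepsilon)$. We identify $\sigma'$ with its density. Its total mass is $a$, and $\hat\sigma'(\omega)=\hat\sigma(\theta\omega)e^{-\varepsilon\omega^2/2}$. A change of variables gives
$$\|\sigma'\|\le\theta^{-1/2}\|\sigma\|.$$

We need two pointwise bounds. The image of $p$ is normal with variance $\theta^2+\varepsilon\in[\frac34,1-\frac\varepsilon2]$. As $\sigma\le\bar\beta p$,
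$$\sigma'(x)\le2hR^2T\,e^{-\varepsilon x^2/4}\,p(x). \tag{8}$$
Next let $\alpha=\min(\frac12,\varepsilon/b^2)$. Using Fourier inversion, $|\hat\sigma|\le2\bar\beta$, and Lemma C.3,
$$\sup|\sigma'|\le C\bar\beta^{1-\alpha}\int|\hat\sigma(\omega)|^\alpha e^{-\varepsilon\omega^2/2}d\omega\le C'\bar\beta^{1-\alpha}\|\sigma\|^\alpha\le hR^{2-\alpha}. \tag{9}$$
The middle step is Hölder's inequality against $\int|\hat\sigma|^2e^{-b^2\omega^2/2}d\omega$. The remaining integral converges because $\alpha b^2/4<\varepsilon/2$.

Put $\kappa=\alpha\varepsilon/8$. If $x^2\ge\alpha T$, then (8) gives $\sigma'/p\le2hTR^{2-2\kappa}$. If $x^2<\alpha T$, then (9) gives $\sigma'/p\le\sqrt{2\pi}\,hR^{2-\alpha/2}$. Hence
$$\nu:=hR^{2-\kappa}p-\sigma'\ge0,\qquad|\nu|+a=hR^{2-\kappa}.$$

To bound $\nu$ from above, note that $-\sigma'$ is at most the image of $\nu_{\rm in}$. For $|z|\le T$ we have $x^2/2\le(x-\theta z)^2/2\varepsilon+T^2$. That image therefore has density at most $\bar\beta\varepsilon^{-1/2}e^{T^2}p$. The coefficient tends to zero, so $\nu\le p/2$.

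Lemma C.1 now gives a randomized predictor with $H\le(1+o(1))\theta^{-1/2}h$ and gain at least $R^2a-o(R^2h)$. Keep its output with probability $\theta$, and output $0$ otherwise. This multiplies both $H$ and the gain by $\theta$, so $H\le h$. By Lemma A.1,
$$G(h)\ge\theta R^2a-o(R^2h).$$
The claim follows from (5), since $\varepsilon$ was arbitrary. ∎

### C.4 Conclusion

Write $G=G(h)$. By (5), (6) and Lemma C.4, $v+R^2h=O(G)$. Lemma C.2 gives
$$(1-o(1))G\le2c-v\le R^2a-\mathbb E(Z-|f|)^2+o(G).$$
With Lemma C.4, this forces
$$2c-v\sim G,\qquad\mathbb EZ^2=R^2a\sim G,\qquad\mathbb E(Z-|f|)^2=o(G).$$
Hence $v\sim G$. The gain before centering lies between $(1-o(1))G$ and $2c-v$, which proves part 1. Part 2 follows from (5) and Lemma C.3, since predictors satisfying the hypotheses exist by the definition of $G$.

For part 3, suppose first that $|f|>(1+\varepsilon)R$. Then $Z\le|f|/(1+\varepsilon)$. Suppose instead that $|f|<(1-\varepsilon)R$. Since $\beta(y)/y^2$ decreases in $|y|$, either $Z=0$ or
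$$Z\ge\frac{\sqrt{\beta((1-\varepsilon)R)}}{1-\varepsilon}\,|f|\ge(1+\varepsilon/2)|f| .$$
In each case $(Z-|f|)^2\ge\varepsilon^2f^2/4$. These events therefore contribute $o(G)$ to $\mathbb Ef^2$. ∎

## D Proof of Theorem 3.5

Here $C$ denotes absolute constants, and $\Lambda=\log K$.

### D.1 Removing the input length scale

Let $\mu_{j,\pm}$ be the law of a prediction given $(J,B)=(j,\pm1)$, and let $\bar\mu$ be its marginal law. Define
$$D^2=\sum_{j,\pm}j^{-2}\|\mu_{j,\pm}-\bar\mu\|^2 .$$

**Lemma D.1.** *There is $c_0=c_0(b,K)>0$ such that $H\ge c_0D$ for every randomized predictor, with equality for those that do not use $\Theta$.*

*Proof.* With $\kappa=e^{-1/b^2}$ and angles $\vartheta,\vartheta'$, the input kernel factors as
$$k_X=\big(\kappa+(1-\kappa)\mathbf 1\{\text{same category}\}\big)\sum_{r\in\mathbb Z}\lambda_re^{ir(\vartheta-\vartheta')},$$
where $\lambda_r\ge0$ and $\lambda_0>0$. The quantity $H^2$ is linear in $k_X$. The terms with $r\ne0$ form a positive semidefinite kernel, so their contribution is nonnegative. It is zero if the predictor does not use $\Theta$. The constant $\kappa\lambda_0$ contributes nothing. The remaining term contributes
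$$(1-\kappa)\lambda_0\sum_{j,\pm}\mathbb P(J=j,B=\pm1)^2\|\mu_{j,\pm}-\bar\mu\|^2,$$
which is a positive multiple of $D^2$. ∎

Rescaling $H$ does not affect efficiency, so we take $c_0=1$. For $i=1,2$, let $s_i=\ell^{-i}$ if $\ell\ge1$, and $s_i=\sqrt\ell$ if $\ell<1$. Define
$$x_i=32\Lambda s_i^2/h^2,\qquad x_i'=x_i/\Lambda^8,\qquad q_i=\mathbb P(J>x_i),\qquad q_i'=\mathbb P(J>x_i'),$$
with $x_i=x_i'=\infty$ if $h=0$. Note that $x_2\le x_1$. We have $\sum_{x<j\le tx}1/j\le1+\log t$ for $t\ge1$, and $\sum_{j\le K}1/j\ge\Lambda$. Hence
$$0\le q_i'-q_i\le\delta:=(1+8\log\Lambda)/\Lambda .$$

### D.2 A competitor

**Lemma D.2.** $q_1'q_2'\le g+3\delta$.

*Proof.* It suffices to show $g\ge q_1q_2-\Lambda^{-2}$. As $g\ge0$, we may assume $q_2>0$. Define a randomized predictor as follows.

- If $J>x_1$, output $q_2B$.
- If $x_2<J\le x_1$, output $0$.
- If $J\le x_2$, output an independent draw from $\mu$, the law of the output given $J>x_2$.

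Its marginal law is $\mu$, which is symmetric and supported on $\{0,\pm q_2\}$. Its second moment and its covariance with $B$ both equal $q_1q_2$, so its gain is $q_1q_2$. Add independent noise that is uniform on $[-1/\Lambda,1/\Lambda]$. This costs at most $\Lambda^{-2}$.

After adding the noise, $\|\mu_{j,\pm}-\bar\mu\|$ is zero in the third range of $j$. We claim that it is at most $2\sqrt\Lambda s_1$ in the first range and $2\sqrt\Lambda s_2$ in the second. For $\ell<1$ this follows from (F1), since all densities are at most $\Lambda/2$. For $\ell\ge1$, convolution does not increase the norm, $\|\delta_y-\delta_{y'}\|\le|y-y'|/\ell$, and
$$\|\delta_0-\mu\|^2\le\int(1-\cos q_2\omega)^2\rho(\omega)\,d\omega\le\tfrac34\ell^{-4}.$$
This proves the claim. Using $\sum_{j>x}j^{-2}\le2/x$, we obtain
$$H^2=D^2\le\sum_{i=1}^216\Lambda s_i^2/x_i=h^2.$$
Lemma A.1 and efficiency complete the proof. ∎

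### D.3 Conclusion

Center the predictors $f_n$, which does not change their VCF. Let $\phi=\phi_L$ with $L=\Lambda\max(1,\ell)$. By (F2), $\|\phi^i\|\le C\Lambda^{5/2}/s_i$. Cauchy-Schwarz and Lemma D.1 give, for $i=1,2$ and $n\to\infty$,
$$\sum_{j\le x_i',\,\pm}\mathbb P(J=j,B=\pm1)\Big|\int\phi^i\,d(\mu_{j,\pm}-\bar\mu)\Big|\le\|\phi^i\|\sqrt{\min(x_i',K)}\;H(f_n)\le\frac C\Lambda+o(1). \tag{10}$$
Since $B$ is a uniform sign given $J$, the case $i=1$ yields
$$\mathbb E[B\phi(f_n);J\le x_1']\le C/\Lambda+o(1). \tag{11}$$
The case $i=2$ yields
$$\mathbb E[\phi(f_n)^2;J>x_1']\le\mathbb E[\phi(f_n)^2;J>x_2']\le q_2'v+C/\Lambda+o(1).$$
Also $\mathbb E|f_n-\phi(f_n)|\le C/\Lambda+o(1)$, because $v\le4$. Apply Cauchy-Schwarz on $\{J>x_1'\}$ and let $n\to\infty$:
$$c\le\sqrt{q_1'q_2'v+C/\Lambda}+C/\Lambda .$$
By Lemma D.2, $c^2\le gv+C\delta$. With (4),
$$(g-v)^2=4c^2-4gv\le C\delta,$$
which proves part 1.

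For part 2, let $U$ be the noise of the mediator and $w_n=\operatorname{Var}\mathbb E[f_n\mid J,B]$. By injectivity, $W$ determines $U$. Convexity of the variance gives
$$\mathrm{VCF}(f_n)=\mathbb E_U\operatorname{Var}_{a'}f_n(a',\Theta_{a'}(U))\ge w_n .$$
Let $w=\liminf_nw_n$. Since $\mathbb E[Bf_n;J>x_1']\le\sqrt{q_1'w_n}$, (11) implies $c\le\sqrt{q_1'w}+C/\Lambda$. We also have $c\ge g-C\sqrt\delta$ and
$$q_1'\le\sqrt{q_1'q_2'}\le\sqrt{g+3\delta}.$$
Thus, with $e=C\sqrt\delta$ for a large enough constant,
$$w\ge\frac{(g-e)_+^2}{\sqrt{g+e}}\ge(g+e)^{3/2}-4e\sqrt{g+e}\ge g^{3/2}-C'\sqrt\delta .$$

Finally, suppose $h=0$. Then the left side of (10) tends to zero for every fixed $L\ge2\ell$. This gives $c\le v/L$ for all such $L$, so $G(0)=0$. Since $G$ is continuous and $G(H(m))=1$, it takes every value in $[0,1]$. Any triple attaining the maximum in $G$ is efficient, which proves the last claim. ∎

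## E Proof of Proposition 3.2

Use the direct Zipf model with $K=1$, and write $\mu_\pm=\mu_{1,\pm}$. Then $D=\|\mu_+-\mu_-\|/\sqrt2$.

In each part we choose a *reference* randomized predictor that does not use $\Theta$. Let $h$ be its HSCIC, and take an efficient triple attaining $G(h)$. By Lemma A.1, its gain is at least that of the reference. By Lemma D.1, its centered approximating predictors have $\limsup\|\mu_+-\mu_-\|$ at most the value for the reference. We also use
$$\mathbb E[B\,u(f)]\le\tfrac12\|u\|\,\|\mu_+-\mu_-\|. \tag{12}$$

(Part 1.) For $\lambda>0$ let $\psi_\lambda(y)=2y(1-\lambda|y|/2)_+$, so that $\|\psi_\lambda\|_2^2=\frac{32}{15}\lambda^{-3}$. The reference is $BV$, where $V$ is independent with density $\frac34(2y-y^2)$ on $[0,2]$. Its gain is $\frac45$, and its measure $\mu_+-\mu_-$ has density $\frac34\psi_1$.

Let $\chi$ be even, smooth and compactly supported, with $(1-\lambda|y|/2)_+\le\chi(y)\le1$. Then $u(y)=2y\chi(y)$ satisfies $|u(y)-2y|\le\lambda y^2$. As $\ell\to0$, the odd function $u_\ell=u*\mathcal N(0,\ell^2)$ converges uniformly to $u$, together with its first two derivatives. Hence $u_\ell'(0)\to2$ and, uniformly in $y$,
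$$|u_\ell(y)-u_\ell'(0)y|\le(\lambda+o(1))y^2.$$
Apply (12) to $u_\ell$ and bound both norms by (F1). The factors of $\ell$ cancel. Every limit point of $(g,v,c)$ as $\ell\to0$ thus satisfies
$$2c-\lambda v\le\tfrac38\|u\|_2\|\psi_1\|_2 .$$
Letting $u\to\psi_\lambda$ in $L^2$ and using (4), we obtain
$$g+(1-\lambda)v\le\tfrac45\lambda^{-3/2}\qquad\text{for all }\lambda>0 .$$
Since $g\ge\frac45$, equality holds at $\lambda=1$. So $g=\frac45$, and comparing derivatives at $\lambda=1$ gives $v=\frac65$.

(Part 2.) Take $\ell=12$ and the reference $B/2$. It has gain $\frac34$ and $\|\mu_+-\mu_-\|\le1/\ell$. Applying (12) to $\phi_\ell$ gives $c\le\frac12+v/\ell$. Theorem 3.1 gives $v\le\frac32$, so $c\le\frac58$. Therefore
$$g-v=2g-2c\ge\tfrac14=\ell^2/576 .$$
Multiplying $Y$, the predictions and $\ell$ by a common factor gives the claim for every $\ell$. ∎
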